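\documentclass[11pt,leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[width=6.5in,height=8.7in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sr}{\Sigma_{\mathrm{reg}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Deterministic equidistribution of zeros]{Deterministic equidistribution of zeros for toric weighted polynomials with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Weighted polynomial, equidistribution of zeros, global extremal function, integer coefficients, difference equation, nowhere analytic weight}
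\subjclass[2020]{32A60, 32U05, 30C15, 11C08}

\begin{document}

\begin{abstract}
We study the zeros of non-random linear combinations of the orthonormal monomials attached to a torus-invariant $\mathscr C^2$ weight on $\C^m$, as the degree $n$ grows. For real analytic weights and integer coefficients of size $e^{o(n)}$, we determine all sequences whose normalized zero currents do not converge to the extremal current. They are those whose coefficients, for infinitely many $n$, are annihilated on a ball of radius proportional to $n$ by an $o(n)$-th power of a fixed product of differences. We then exhibit a class of non-analytic weights for which \emph{every} sequence with coefficients in a finite set of nonzero algebraic numbers, for instance every choice of signs, has equidistributed zeros. This class is $\mathscr C^2$-dense among torus-invariant weights of super logarithmic growth. In dimension one, all choices of signs give equidistribution if and only if the weight is nowhere real analytic in the bulk. The proofs use Minkowski's theorem, Frobenius congruences and the complex zeros of the moments of the weight.
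\end{abstract}
\maketitle

\section{Introduction}

Let $\varphi:\C^m\to\R$ be a \emph{toric weight}: a continuous function of $|z_1|,\dots,|z_m|$ that is of class $\mathscr C^2$ on $(\C^*)^m$. We give the polynomials of degree at most $n$ the norm
$$\|p\|_n^2:=\int_{\C^m}|p|^2e^{-2n\varphi}\,d\nu,$$
and we assume throughout that one of the following holds.
\begin{itemize}
\item[(L)] $\nu$ is Lebesgue measure $V_m$, and $\varphi(z)\ge(1+\epsilon)\log\|z\|$ for some $\epsilon>0$ and all large $\|z\|$.
\item[(F)] $d\nu=(1+\|z\|^2)^{-m-1}dV_m$, and $\varphi(z)-\log\|z\|$ is bounded below.
\end{itemize}
Let $\Sigma=\{t\in\R^m:t_j\ge0,\ \sum t_j\le1\}$. The monomials are orthogonal, and we consider nonzero polynomials
\begin{equation}\label{fn}
f_n(z)=\sum_{\alpha\in n\Sigma\cap\Z^m}c^n(\alpha)\frac{z^\alpha}{\|z^\alpha\|_n}.
\end{equation}
Weyl polynomials correspond to (L) with $\varphi=\frac12\|z\|^2$, and elliptic polynomials to (F) with $\varphi=\frac12\log(1+\|z\|^2)$. Let $\varphi_e$ be the largest plurisubharmonic (psh) minorant of $\varphi$ that is at most $\log^+\|z\|+O(1)$. We say that \emph{the zeros of $\{f_n\}$ equidistribute} if $\frac1n[Z_{f_n}]\to dd^c\varphi_e$ as currents, where $dd^c=\frac i\pi\partial\bar\partial$.

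For independent random signs this is known to happen almost surely (see \cite{Bay,BB} for precise hypotheses). Our aim is to identify the exceptional sequences.

We take the coefficients in the ring of integers $\OO\subset\C$ of a fixed number field; the case $\OO=\Z$ is typical. The \emph{height} $h_n$ is the least positive integer such that all conjugates of all $c^n(\alpha)$ have modulus at most $e^{h_n}$. We extend $c^n$ to $\Z^m$ by zero. A Laurent polynomial $P=\sum p_\gamma z^\gamma$ acts on arrays by $(Pc)(\alpha)=\sum p_\gamma c(\alpha-\gamma)$. A \emph{difference operator} is a product
$$Q=(z^{v_1}-1)\cdots(z^{v_l}-1),\qquad v_i\in\Z^m\setminus\{0\}.$$
We call $\{c^n\}$ \emph{locally quasi-polynomial} if there are an open ball $B\subset\Sigma$, a difference operator $Q$ and integers $k_n=o(n)$ such that
\begin{equation}\label{qp}
Q^{k_n}c^n=0\ \text{ on } nB\cap\Z^m\ \text{ for infinitely many } n.
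\end{equation}
For $m=1$ this means that, on an interval of length proportional to $n$, the coefficients are given by polynomials of degree $o(n)$ on the residue classes to a fixed modulus.

\begin{thm}\label{main}
Let $\varphi$ be a toric weight and let the coefficients in \eqref{fn} lie in $\OO$.
\begin{enumerate}
\item Assume that $\varphi$ is real analytic on $(\C^*)^m$ and $h_n=o(n)$. Then the zeros of $\{f_n\}$ equidistribute if and only if $\{c^n\}$ is not locally quasi-polynomial.
\item Without analyticity, if $h_n=o(\sqrt n)$ and $\{c^n\}$ is not locally quasi-polynomial, then the zeros equidistribute.
\end{enumerate}
In both cases a failure of equidistribution forces \eqref{qp} with $k_n=h_n$, and with $k_n=1$ if $h_n$ is bounded.
\end{thm}

Analyticity is essential in (1): for other weights the exceptional sequences can disappear altogether. To state this, put $\Phi(x)=\varphi(e^{x_1},\dots,e^{x_m})$. Let $\Sr$ be the set of interior points $t$ of $\Sigma$ for which $t\cdot x-\Phi(x)$ has a unique maximum point $x(t)$, and the Hessian of $\Phi$ at $x(t)$ is positive definite. It is an open set of full measure in $\Sigma$. The \emph{bulk} is the open set of points $e^{x(t)+i\theta}$ with $t\in\Sr$ and $\theta\in\T^m:=(\R/2\pi\Z)^m$.

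\begin{defn}\label{rough}
Assume (L) if $m\ge2$. A point $t_0\in\Sr$ is \emph{rough} if near $x(t_0)$ one can write
$$\Phi=\Phi_0+\psi\circ\xi,\qquad \partial_\omega\Phi_0=0,\quad\partial_\omega\xi=1,$$
where $\Phi_0$ and $\xi$ are real analytic, the coordinates of $\omega\in\R^m$ are linearly independent over $\mathbb Q$, and $\psi$ is not real analytic in any neighborhood of $\xi(x(t_0))$. The weight is \emph{rough} if the rough points are dense in $\Sigma$.
\end{defn}

For $m=1$, roughness just means that $\varphi$ is nowhere real analytic in the bulk. In any dimension, a weight $g(|z_1|^{p_1}+\dots+|z_m|^{p_m})$ satisfying (L) is rough if $g$ is nowhere analytic and the numbers $1/p_j>0$ are rationally independent. Moreover, every toric weight satisfying (L) has rough perturbations that are arbitrarily small in $\mathscr C^2$ (see \S\ref{S5}).

\begin{thm}\label{sure}
Let $\varphi$ be a rough toric weight and let the coefficients lie in a fixed finite set $A$ of algebraic numbers. Then the zeros of $\{f_n\}$ fail to equidistribute if and only if there is an open ball $B\subset\Sigma$ such that $c^n=0$ on $nB$ for infinitely many $n$. In particular, if $0\notin A$, the zeros equidistribute for every choice of the coefficients.
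\end{thm}

When $0\notin A$ the convergence is therefore uniform in the coefficients. For example, given an open subset of the bulk, every polynomial \eqref{fn} with coefficients $\pm1$ and sufficiently large degree has a zero in it. In one variable the two theorems cover all weights.

\begin{cor}\label{one}
Let $m=1$, let $\varphi$ be any toric weight, and let the coefficients lie in a fixed finite set of algebraic numbers. The zeros fail to equidistribute if and only if there are an open interval $I\subset\Sr$ and an integer $q\ge1$ such that, for infinitely many $n$, either
\begin{itemize}
\item[(i)] $c^n=0$ on $nI$, or
\item[(ii)] $c^n$ has period $q$ on $nI$ and $\Phi$ is real analytic on $x(I)$.
\end{itemize}
In particular, the zeros equidistribute for all choices of signs $c^n(\alpha)=\pm1$ if and only if $\varphi$ is nowhere real analytic in the bulk.
\end{cor}

For unweighted polynomials, deterministic equidistribution goes back to Erd\H os and Tur\'an \cite{ET}; see \cite{DGS} for systems with integer coefficients. There the zeros gather near a single torus and periodic coefficients cause no trouble. Weighted ensembles have mostly been treated by probabilistic methods \cite{SZ,KZ,Bay0,BB0}. Following Nonnenmacher--Voros \cite{NV} and Shiffman--Zelditch \cite{SZ}, Bayraktar \cite{Bay} deduced equidistribution of zeros from equidistribution of the masses $|f_n|^2e^{-2n\varphi}d\nu$, and proved the latter for subgaussian coefficients. Bayraktar and Bojnik \cite{BB} recently extended this to big line bundles under sharp moment conditions. Our starting point is the proof in \cite{Bay}, which only needs the mass not to be exponentially small on an open set. In the setting of modular forms this was noted by Lester, Matom\"aki and Radziwi\l\l{} \cite{LMR}. The difference matters here, because the masses in Theorem \ref{sure} can concentrate on a null set (Example \ref{mass}).

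The closest deterministic results concern entire functions of one variable. Borichev, Nishry and Sodin \cite{BNS} and Benatar, Borichev and Sodin \cite{BBS1,BBS2} gave sufficient conditions for equidistribution in terms of the binary correlations of the coefficients. We assume nothing about correlations, work in all dimensions, and obtain conditions that are also necessary.

The principle that a spectral gap forces a recurrence on discrete coefficients is that of the theorems of P\'olya--Carlson \cite{Ca} and Szeg\H o \cite{Sz}. See \cite{St} for power series in several variables and \cite{BSW,LR} for stationary processes. In \S\ref{S3} we use two borrowed devices. One is the construction of small integer polynomials by Minkowski's theorem, due to Hilbert \cite{Hi}. The other is the Frobenius and Vandermonde argument of Kari and Szabados \cite{KS}, which we adapt to unbounded arrays. The link between non-analyticity and complex zeros used in \S\ref{S4} is the one found by Yang and Lee \cite{YL}.

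The paper is organized as follows. In \S\ref{S2} we estimate the norms of monomials and reduce equidistribution to the absence of gaps. In \S\ref{S3} we relate gaps to difference equations and prove Theorem \ref{main}. In \S\ref{S4} we prove Theorem \ref{sure} and Corollary \ref{one}. Examples, and the limits of our results, are discussed in \S\ref{S5}.

\section{Toric Weights and Limiting Potentials}\label{S2}

The letters $C$ and $\kappa$ denote large and small positive constants independent of $n$, and $n$ is always large. A quantity is \emph{negligible} if it is $O(e^{-\delta n})$ for some $\delta>0$. We write $\|P\|_1$ for the sum of the moduli of the coefficients of $P$.

Since $\Phi(x)\ge\max_{t\in\Sigma}t\cdot x-C$, the Legendre transform $\Phi^*(t)=\sup_x(t\cdot x-\Phi(x))$ is finite on $\Sigma$. It is convex and lower semicontinuous on a polytope, hence continuous. Toric psh functions of logarithmic growth correspond to convex functions with gradient in $\Sigma$, so
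\begin{equation}\label{ext}
\varphi_e(e^{x+i\theta})=\max_{t\in\Sigma}\big(t\cdot x-\Phi^*(t)\big).
\end{equation}
Locally uniformly in the interior of $\Sigma$ we have $t\cdot x-\Phi(x)\le C-\kappa|x|$. It follows that $\Sr$ is open. It has full measure because $\Phi^*$ is differentiable almost everywhere and almost every $t$ is a regular value of $\nabla\Phi$. On $\Sr$ the function $\Phi^*$ is $\mathscr C^2$, with gradient $x(t)$ and positive definite Hessian. In the bulk, $\varphi_e=\varphi$.

\subsection{Norms of Monomials}
In logarithmic coordinates $\|z^\alpha\|_n^2=N_n(\alpha)$, where
$$N_n(s):=\int_{\R^m}e^{2s\cdot x-2n\Phi(x)}\rho(x)\,dx.$$
Here $\rho$ is positive, real analytic and at most $Ce^{C|x|}$. In case (L), $\rho=(2\pi)^me^{2\sum x_j}$. For real $\alpha\in n\Sr$ we put
$$G(s)=G_{n,\alpha}(s):=e^{-2s\cdot x(\alpha/n)}\,\frac{N_n(\alpha+s)}{N_n(\alpha)}.$$

We use the saddle point method in the following standard form \cite[\S2]{Sj}. Let $S(\tau,y)$ be real analytic near $(t_0,y_0)\in\R^m\times\R^d$, let $S(t_0,\cdot)$ have a nondegenerate maximum at $y_0$, and let $b>0$ be real analytic near $y_0$. If $D$ is a small ball about $y_0$, then uniformly for complex $\tau$ near $t_0$,
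\begin{equation}\label{saddle}
\Big|\int_De^{2nS(\tau,y)}b(y)\,dy\Big|\asymp n^{-d/2}e^{2n\re S^*(\tau)}.
\end{equation}
Here the holomorphic function $S^*(\tau)$ is the value of $S(\tau,\cdot)$ at its complex critical point near $y_0$.

\begin{lem}\label{norms}
We have $\frac1{2n}\log N_n(\alpha)-\Phi^*(\alpha/n)\to0$ uniformly on $n\Sigma$. Moreover, each $t_0\in\Sr$ has a neighborhood $W$ and an $r>0$ such that the following hold uniformly for $\alpha\in nW$.
\begin{enumerate}
\item $N_n(\alpha)\asymp n^{-m/2}e^{2n\Phi^*(\alpha/n)}$.
\item $G$ is holomorphic for $|s|\le2rn$, and $|G(s)|\le Ce^{C|s|^2/n}$ there. It has no zero with $|s|\le\kappa\sqrt n$.
\item $G(\beta)\ge\kappa e^{\kappa|\beta|^2/n}$ whenever $\alpha+\beta\in n\Sigma$.
\item If $\Phi$ is real analytic near $x(t_0)$, then $|G(s)|\ge\kappa\exp\big((\kappa|\re s|^2-C|\im s|^2)/n\big)$ for $|s|\le2rn$.
\end{enumerate}
\end{lem}

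\begin{proof}
Let $\alpha/n\to t$. Integrating near a point where $t\cdot x-\Phi$ is almost maximal gives the lower bound in the first assertion. The upper bound follows from $|z^\alpha|e^{-n\varphi}\le e^{n\Phi^*(\alpha/n)}$. In case (L) we also use $|z^\alpha|e^{-n\varphi}\le\|z\|^{-\epsilon n}$ outside a large ball.

For $t$ near $t_0$, the function $t\cdot x-\Phi(x)-\Phi^*(t)$ is at most $-\kappa\min(|x-x(t)|,|x-x(t)|^2)$. Near $x(t)$ it is at least $-C|x-x(t)|^2$. This proves (1).

By (1) and Taylor's formula for $\Phi^*$,
$$\kappa e^{\kappa|\beta|^2/n}\le G(\beta)\le Ce^{C|\beta|^2/n}\qquad\text{for real }|\beta|\le2rn.$$
Since $\log G$ is convex on real points and $G(0)=1$, we obtain (3). Since $|G(s)|\le G(\re s)$, we obtain the bound in (2). The Schwarz lemma then gives $|G(s)-1|\le C|s|/\sqrt n$ for $|s|\le\sqrt n$, which completes (2).

In the analytic case, apply \eqref{saddle} to $\tau\cdot x-\Phi(x)$. For $\tau$ near $t_0$ the integral outside $D$ is exponentially smaller, so $|N_n(n\tau)|\asymp n^{-m/2}e^{2n\re\Phi^*(\tau)}$. Taylor's formula now gives (4), after decreasing $W$ and $r$.
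\end{proof}

For $\alpha\in nW\cap\Z^m$ and $x=x(\alpha/n)$, we have the identity
\begin{equation}\label{F}
F(\theta):=\sum_\beta c^n(\alpha+\beta)G(\beta)^{-1/2}e^{i\beta\cdot\theta}
=N_n(\alpha)^{1/2}e^{-\alpha\cdot(x+i\theta)}f_n(e^{x+i\theta}),\qquad\theta\in\C^m.
\end{equation}
By (1), $N_n(\alpha)^{1/2}e^{-\alpha\cdot x}\asymp n^{-m/4}e^{-n\Phi(x)}$.

\subsection{Gaps}
Let $J$ be an infinite set of degrees. We say that $\{f_n\}_{n\in J}$ has a \emph{gap at} $t_0\in\Sr$ if there are $\delta>0$, a neighborhood $V$ of $x(t_0)$ and a nonempty open set $U\subset\T^m$ such that
\begin{equation}\label{gap}
|f_n(e^{x+i\theta})|\le e^{n\Phi(x)-\delta n}\qquad(x\in V,\ \theta\in U,\ n\in J\text{ large}).
\end{equation}
The set of such $t_0$ is open. In the next lemma, convexity plays the part that the domination principle plays in \cite{Bay}.

\begin{lem}\label{basic}
Assume $h_n=o(n)$. The zeros fail to equidistribute if and only if some subsequence has a gap.
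\end{lem}

\begin{proof}
Let $u_n=\frac1n\log|f_n|$. By Lemma \ref{norms} and \eqref{ext}, $u_n\le\varphi_e+o(1)$ locally uniformly on $(\C^*)^m$. By the maximum principle the $u_n$ are locally uniformly bounded above on $\C^m$.

Choose $\alpha_n$ with $c^n(\alpha_n)\ne0$. The norm of this algebraic integer is a nonzero integer, so $|c^n(\alpha_n)|\ge e^{-Ch_n}$. Along a subsequence with $\alpha_n/n\to t$, Cauchy's inequality gives
$$\max_\theta u_n(e^{x+i\theta})\ge t\cdot x-\Phi^*(t)-o(1).$$
Hence $\{u_n\}$ is relatively compact in $L^1_{loc}$. By Hartogs' lemma, every psh limit $u$ satisfies $\sup(u-\varphi)\ge0$, and so $\sup(u-\varphi_e)=0$. If $dd^cu=dd^c\varphi_e$, then $u=\varphi_e$ by Liouville's theorem. Thus equidistribution is equivalent to $u_n\to\varphi_e$ in $L^1_{loc}$, and a gap rules this out.

Conversely, suppose that no subsequence has a gap. By Hartogs' lemma, each limit $u$ equals $\varphi$ in the bulk. The mean $\bar u(x)$ of $u(e^{x+i\theta})$ over $\T^m$ is convex, and it equals $\Phi$ on the open set $x(\Sr)$. So it lies above the tangent planes $t\cdot x-\Phi^*(t)$, $t\in\Sr$. As $\Sr$ is dense, \eqref{ext} gives $\bar u(x)\ge\varphi_e(e^x)$. Together with $u\le\varphi_e$ this yields $u=\varphi_e$.
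\end{proof}

\section{Gaps and Difference Equations}\label{S3}

\subsection{Two Arithmetic Lemmas}
We enlarge the number field so that it contains $i$. Let $\sigma_1,\dots,\sigma_d$ be its embeddings in $\C$, one from each conjugate pair, with $\sigma_1$ the inclusion. They realize $\OO$ as a lattice in $\C^d$. An element of $\OO$ with $|\sigma_j(\cdot)|<1$ for all $j$ is zero.

\begin{lem}\label{mink}
For every compact set $K\subsetneq\T^m$ there is a nonzero Laurent polynomial $P$ over $\OO$ such that $|P(e^{i\theta})|<\frac18$ on $K$ and $\|\sigma_jP\|_1<\frac18$ for $j\ge2$.
\end{lem}

\begin{proof}
Take a closed ball $B$ disjoint from $K$, of normalized measure $b>0$. Choose a trigonometric polynomial $g$, of degree at most $l$ in each variable, with $|g|\ge1$ on $B$ and $|g|\le1/e$ on $K$. Let $E_R\subset L^2(\T^m)$ be the space of trigonometric polynomials of degree at most $R$ in each variable.

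The Toeplitz form $\int_B|p|^2$ on $E_R$ has eigenvalues in $[0,1]$ and trace $b\dim E_R$. So it is at least $\frac b2\|p\|_2^2$ on a subspace $E'$ of dimension at least $\frac b2\dim E_R$. Put $E=E_{(l+1)R}$, $N=\dim E$ and $V=g^RE'\subset E$. Then $\dim V\ge\kappa N$, and
$$\sup_K|v|\le Ce^{-R}\sqrt N\,\|v\|_2\qquad(v\in V),$$
with constants independent of $R$.

Consider the tuples $(v+v',P_2,\dots,P_d)\in E^d$ with
$$v\in V,\quad v'\perp V,\quad \|v\|_2\le e^R/N,\quad\|v'\|_2\le1/N,\quad\|P_j\|_2\le1/N.$$
They form a symmetric convex body of volume at least $e^{2\kappa RN}N^{-CN}$. The lattice $\OO^N\subset E^d$ has covolume at most $C^N$, and $\log N=O(\log R)$. For large $R$, Minkowski's theorem gives a nonzero $P$ over $\OO$ with $(\sigma_1P,\dots,\sigma_dP)$ in the body. Both $\sup_K|P|$ and $\|\sigma_jP\|_1$, $j\ge2$, are then $O(N^{-1/2})$.
\end{proof}

\begin{lem}\label{frob}
For every nonzero Laurent polynomial $P$ over $\OO$ there are a difference operator $Q$ and a constant $M$ with the following property. Let $k\ge1$, and let all conjugates of the values of $c:\Z^m\to\OO$ have modulus at most $e^k$. If $P^kc=0$ on the ball of radius $Mk$ about $\alpha$, then $(Q^kc)(\alpha)=0$.
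\end{lem}

\begin{proof}
Each of the finitely many steps below reduces the radius of the ball by $O(k)$, and $M$ is chosen to absorb these losses. Replacing $P$ by the product of its conjugates, we may assume that it has coefficients in $\Z$. Put $\Lambda=\|P\|_1$.

Let $p>e\Lambda^2$ be a prime and write $z^p=(z_1^p,\dots,z_m^p)$. Since $P(z^p)\equiv P(z)^p$ modulo $p$, the binomial formula gives
$$P(z^p)^{2k}=P^kA_1+p^kA_2,$$
where $A_1,A_2$ have integer coefficients and degree $O(k)$. On a smaller ball, the values of $P(z^p)^{2k}c$ therefore lie in $p^k\OO$. Their conjugates are bounded by $\Lambda^{2k}e^k<p^k$, so they vanish.

We can repeat this with $(P(z^p),2k)$ in place of $(P,k)$, because $\Lambda$ does not change. Hence $P(z^\ell)^{\ell k}c=0$ on a smaller ball, for each fixed $\ell$ whose prime factors all exceed $e\Lambda^2$.

Let $q$ be the product of the primes up to $e\Lambda^2$, and let $P$ have $s$ monomials. The above applies to $\ell_j=1+jq$ for $0\le j<s$. We have
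$$P(z^{\ell_j})=\sum_\gamma p_\gamma z^\gamma\,(z^{q\gamma})^j.$$
By Cramer's rule, the Vandermonde determinant of the monomials $z^{q\gamma}$ lies in the ideal of Laurent polynomials generated by the $P(z^{\ell_j})$. Up to a unit, this determinant is a difference operator $Q_0$ (if $s=1$, any difference operator will do). Put $Q=Q_0^{s\ell_{s-1}}$. Then $Q^k$ is a combination of the $P(z^{\ell_j})^{\ell_jk}$ with cofactors of degree $O(k)$, so $(Q^kc)(\alpha)=0$.
\end{proof}

\subsection{Analytic Multipliers}
To pass between the coefficients $c^n$ and the weighted sums \eqref{F}, we use the following estimate. Here $|\zeta|_1=\sum|\zeta_j|$.

\begin{lem}\label{mult}
Let $T(\theta)=\sum T_\gamma e^{i\gamma\cdot\theta}$ have degree at most $R$ in each variable. Assume that $|T(\theta_0+\zeta)|\le A_1e^{R|\zeta|_1}$ for all $\zeta\in\C^m$. If $b$ is holomorphic and bounded by $A_2$ on the polydisc of radius $2eR$ about $0$, then
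$$\Big|\sum T_\gamma b(\gamma)e^{i\gamma\cdot\theta_0}\Big|\le2^mA_1A_2.$$
\end{lem}

\begin{proof}
Write $b(s)=\sum b_\mu s^\mu$, so that $|b_\mu|\le A_2(2eR)^{-|\mu|}$. The sum equals $\sum_\mu b_\mu(-i\partial)^\mu T(\theta_0)$. Cauchy's inequality with radii $\mu_j/R$ gives $|\partial^\mu T(\theta_0)|\le A_1(eR)^{|\mu|}$. It remains to sum a geometric series.
\end{proof}

The hypothesis on $T$ will be checked as follows. Suppose that a Laurent polynomial satisfies $|P(e^{i\theta})|<\frac18$ on a compact set $K\subset\T^m$. Then for a sufficiently large constant $D$,
\begin{equation}\label{type}
|P(e^{i(\theta+\zeta)})|\le\tfrac18e^{D|\zeta|_1}\qquad\text{for $\zeta\in\C^m$ and $\theta$ in a complex neighborhood of }K.
\end{equation}
For small $\zeta$ this holds by continuity. For the other $\zeta$ it holds because $P(e^{i\theta})$ has exponential type.

\begin{prop}\label{forward}
Suppose that $\{f_n\}_{n\in J}$ has a gap at $t_0$. Assume that $h_n=o(\sqrt n)$, or that $h_n=o(n)$ and $\Phi$ is real analytic near $x(t_0)$. Then there are a difference operator $Q$ and a neighborhood $W$ of $t_0$ such that $Q^{h_n}c^n=0$ on $nW$ for all large $n\in J$.
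\end{prop}

\begin{proof}
Let $U$ be as in \eqref{gap}. Choose $\chi\in\mathscr C_c^\infty(U)$ equal to $1$ on a nonempty open set $U_1$. Let $P$ be given by Lemma \ref{mink} for $K=\T^m\setminus U_1$, and let $D$ be as in \eqref{type}. Put $k=k_0h_n$, where $k_0$ is a large fixed integer, and write $P^k=\sum T_\gamma z^\gamma$.

Let $\alpha\in nW\cap\Z^m$, with $W$ small. The function $F$ in \eqref{F} is negligible on $U$, and its Fourier coefficients are bounded by $Ce^{h_n}$. With normalized Haar measure,
$$(P^kc^n)(\alpha)=\int_{\T^m}\tilde TF\,d\theta,\qquad\tilde T(\theta):=\sum T_\gamma G(-\gamma)^{1/2}e^{i\gamma\cdot\theta}.$$
By Lemma \ref{norms}(2) or (4), $G$ has no zeros on the polydisc of radius $2eDk$. There $|G|^{1/2}\le Ce^{Ck^2/n}\le C2^k$, since $k=o(n)$. Lemma \ref{mult} and \eqref{type} give $|\tilde T|\le C4^{-k}$ on a fixed complex neighborhood of $K$.

Hence $(1-\chi)\tilde T$ has $\mathscr C^m$ norm at most $C4^{-k}$, and the sum of the moduli of its Fourier coefficients obeys the same bound. Splitting the integral by means of $\chi$, we get
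$$|(P^kc^n)(\alpha)|\le Ce^{h_n}4^{-k}+C2^k\|P\|_1^k\,e^{-\delta n}.$$
The constants do not depend on $k_0$. So the right side is less than $1$ if $k_0$, and then $n$, are large. For $j\ge2$ we have $|\sigma_j((P^kc^n)(\alpha))|\le8^{-k}e^{h_n}<1$. Therefore $P^kc^n=0$ on $nW$. We conclude by Lemma \ref{frob}, shrinking $W$ and replacing $Q$ by $Q^{k_0}$.
\end{proof}

For the converse, call a sequence $w=w_n$ a \emph{window} if $w$ is holomorphic for $|s|\le2rn$ and
$$|w(s)|\le C\exp\big((C|\im s|^2-\kappa|\re s|^2)/n\big).$$
For an array $b$ on $\Z^m$ we put
$$\mathcal F_wb(\theta):=\sum_{|\beta|\le rn}b(\beta)w(\beta)e^{i\beta\cdot\theta}.$$
If $\sup|b|\le e^{o(n)}$, decreasing $r$ changes this sum negligibly for $\theta$ near $\R^m$.

\begin{lem}\label{window}
Let $w$ be a window, let $p$ be a Laurent polynomial with $p(e^{i\theta_0})\ne0$, where $\theta_0\in\T^m$, and let $k=k_n=o(n)$. For every small $a>0$ there are Laurent polynomials $R_n$ of degree at most $Can$, with $\|R_n\|_1\le e^{Can}$, such that
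$$\mathcal F_w\big(b-R_np^kb\big)$$
is negligible on a complex neighborhood of $\theta_0$ whenever $\sup|b|\le e^{o(n)}$. The neighborhood does not depend on $b$, and $C$ does not depend on $a$.
\end{lem}

\begin{proof}
Put $P=1-p/p(e^{i\theta_0})$, $N=\lfloor an\rfloor$ and
$$T=\sum_{j<k}\binom Nj(1-P)^jP^{N-j}.$$
By the binomial formula $1-T=R_np^k$, where $R_n$ has the stated degree and norm. Also $\|T\|_1\le e^{CN}$. Apply \eqref{type} with $K=\{\theta_0\}$. For $\theta$ near $\theta_0$ and $4k\le N$, it gives
$$|T(e^{i(\theta+\zeta)})|\le2^N2^k8^{k-N}e^{DN|\zeta|_1}\le2^{-N}e^{DN|\zeta|_1}.$$
Let $\theta$ be real. Shifting the summation index, we find
$$\mathcal F_w(Tb)(\theta)=\sum_{|\beta|\le rn}b(\beta)e^{i\beta\cdot\theta}\sum_\gamma T_\gamma w(\beta+\gamma)e^{i\gamma\cdot\theta}+O\big(e^{CN-\kappa r^2n}\big).$$
The error accounts for terms in which the argument of $w$ has length at least $rn/2$. By Lemma \ref{mult}, each inner sum is at most $C2^{-N}e^{CN^2/n}$. For small $a$ both bounds are negligible. Complex $\theta$ costs only a further factor $e^{2rn|\im\theta|}$.
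\end{proof}

Taking $b\equiv1$ and $p=z_j-1$, we see that $\mathcal F_w1$ is negligible outside any neighborhood of $0$ in $\T^m$. By convolution we obtain the following fact.

\begin{cor}\label{local}
Let $b$ be uniformly bounded and let $w$ be a window. If $\sum_{|\beta|\le rn}b(\beta)e^{i\beta\cdot\theta}$ is negligible on an open set $U\subset\T^m$, then $\mathcal F_wb$ is negligible on compact subsets of $U$.
\end{cor}

\begin{prop}\label{backward}
Let $h_n=o(n)$ and let $W$ be a neighborhood of $t_0\in\Sr$. Then $\{f_n\}_{n\in J}$ has a gap at $t_0$ in each of the following cases.
\begin{enumerate}
\item $c^n=0$ on $nW$ for $n\in J$.
\item $\Phi$ is real analytic near $x(t_0)$, and $p^{k_n}c^n=0$ on $nW$ for $n\in J$, where $p$ is a fixed nonzero Laurent polynomial and $k_n=o(n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take lattice points $\alpha_n$ with $\alpha_n/n\to t_0$, and take $r$ small. By Lemma \ref{norms}(3), the terms of \eqref{F} with $|\beta|>rn$ have negligible sum when $|\im\theta|$ is small. In case (1) there are no other terms. In case (2), $G^{-1/2}$ is a window by Lemma \ref{norms}(4), and we apply Lemma \ref{window} at a point $\theta_0$ with $p(e^{i\theta_0})\ne0$. In both cases $F$ is negligible on a complex neighborhood of a real point. By \eqref{F} and the continuity of $\Phi$, this gives \eqref{gap} on a smaller neighborhood.
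\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If equidistribution fails, Lemma \ref{basic} and Proposition \ref{forward} give \eqref{qp} with $k_n=h_n$. When $h_n$ is bounded we absorb the exponent into $Q$. Conversely, assume \eqref{qp} and analyticity. The ball $B$ meets $\Sr$, so Proposition \ref{backward} gives a gap, and equidistribution fails by Lemma \ref{basic}.
\end{proof}

\section{Rough Weights and Sure Equidistribution}\label{S4}

The idea of this section is as follows. At a rough point, $G$ has complex zeros at a distance $H=o(n)$ from the real space. They prevent the Fourier transform of $G^{-1/2}$ from being smaller than $e^{-O(H)}$ along the line $\R\omega$, and this line is dense in $\T^m$. We must show that the resulting contribution to \eqref{F} cannot be cancelled.

\subsection{Spectra of Finitely Valued Arrays}
The \emph{spectrum} of a bounded array $c$ on $\Z^m$ is the support of the distribution $\sum c(\beta)e^{i\beta\cdot\theta}$, which has order at most $m$. The spectrum of a family of arrays is the closure of the union of their spectra. We regard $\T^m$ as a subset of $(\C^*)^m$.

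Applying a Laurent polynomial $p$ to $c$ multiplies the distribution by $p$. Hence, by \cite[Theorem 2.3.3]{Ho}, if $p$ vanishes on the part of the spectrum lying in an open set, then $p^{m+1}c$ has no spectrum in that set. If the spectrum lies in $\{z^v=\zeta\}$, we get $(z^v-\zeta)^{m+1}c=0$. This implies $(z^v-\zeta)c=0$, because bounded polynomials are constant.

A \emph{torsion coset} is a translate of a closed connected subgroup of $\T^m$ by a point of finite order. We need the following form of Szeg\H o's theorem.

\begin{lem}\label{spec}
Let $X$ be a family of arrays on $\Z^m$ with values in a fixed finite set of algebraic numbers. Then its spectrum $S$ is a finite union of torsion cosets.
\end{lem}

\begin{proof}
First, if $S\ne\T^m$, then a single difference operator annihilates $X$. To see this, clear denominators and repeat the proof of Proposition \ref{forward} with $G\equiv1$, $U=\T^m\setminus S$, and $F$ the distribution $\sum c(\alpha+\beta)e^{i\beta\cdot\theta}$. In that case $S$ lies in finitely many proper torsion cosets.

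Now let $Y$ be an irreducible component of the Zariski closure of $S$. Choose $p$ vanishing on the other components but not identically on $Y$. The spectrum $S_1$ of $p^{m+1}X$ satisfies
$$S\setminus\{p=0\}\subset S_1\subset S\cap Y,$$
so it is Zariski dense in $Y$. Let $T$ be a torsion coset of least dimension $l$ containing $S_1$. After changing the basis of $\Z^m$ and multiplying by a character of finite order, we may assume $T=\T^l\times\{0\}$. The members of $p^{m+1}X$ are then arrays on $\Z^l$, again with values in a finite set of algebraic numbers.

If $S_1\ne T$, the first paragraph places $S_1$ in finitely many torsion cosets of smaller dimension. Since $Y$ is irreducible, $S_1$ lies in one of them, which contradicts minimality. So $S_1=T$, and $Y\cap\T^m=T\subset S$. The lemma follows by taking the union over $Y$.
\end{proof}

\subsection{A Lower Bound for Fourier Transforms}
Let $\Gamma=\Gamma_n$ be entire functions of one variable, positive on $\R$, with $\Gamma(0)=1$ and $|\Gamma(s)|\le Ce^{C|s|^2/n}$ for $|s|\le\kappa n$. Let $H=H_n$ satisfy $\kappa\sqrt n\le H=o(n)$. Assume that there are real $e_n=O(1)$ and $\epsilon_n\to0$ such that
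\begin{equation}\label{zero}
\Gamma(e_n+iH)=0,\qquad |\im s|\ge H-\epsilon_n|\re s-e_n|\ \text{ for every zero $s$ of }\Gamma.
\end{equation}
Fix a smooth function $\chi_0$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For a constant $L\ge2$ put
\begin{equation}\label{g}
g(s)=\chi_0\Big(\frac s{LH}\Big)\Gamma(s)^{-1/2}e^{-s^2/LH},\qquad\hat g(\lambda)=\int_\R g(s)e^{i\lambda s}\,ds.
\end{equation}

\begin{lem}\label{fourier}
Under these assumptions the following hold.
\begin{enumerate}
\item For large $n$ and all real $\lambda$,
$$|\hat g(\lambda)|\le(1+\lambda^4)^{-1}\exp\big(-H\min(|\lambda|,L)+3H/L\big).$$
\item Let $\lambda_1,\eta>0$, and let $L$ be sufficiently large in terms of them. Then for every large $n$ there is $\mu\in[\lambda_1,\lambda_1+\eta]$ with $|\hat g(\mu)|>e^{-H(\mu+\eta)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) On the rectangle $|\re s|\le4LH$, $|\im s|\le(1-\frac13L^{-2})H$, the function $\log|\Gamma|$ is harmonic, is at most $o(H)$, and vanishes at $0$. By Harnack's inequality its modulus is $o(H)$ on the rectangle $|\re s|\le3LH$, $|\im s|\le(1-\frac12L^{-2})H$. By Cauchy's inequality, $\Gamma^{-1/2}e^{-s^2/LH}$ and its first four derivatives are at most
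$$\exp\big(-(\re s)^2/LH+H/L+o(H)\big)\qquad\text{for }|\re s|\le2LH,\ |\im s|\le(1-L^{-2})H.$$
In the Fourier integrals of $g$ and $g^{(4)}$, replace $[-LH,LH]$ by the other three sides of the rectangle of height $(1-L^{-2})H$, on the side where $e^{i\lambda s}$ decays. Up to a factor $e^{H/L+o(H)}$, the horizontal side contributes at most $e^{-(1-L^{-2})H|\lambda|}$, and everything else at most $e^{-LH}$. This proves (1).

(2) Suppose that the assertion fails for infinitely many $n$. Define, for $\im s\ge0$,
$$g_-(s)=\frac1{2\pi}\int_{-\infty}^{\lambda_1}\hat g(\lambda)e^{-i\lambda s}\,d\lambda.$$
Below, the constants in $O(H/L)$ are absolute and $L>2\lambda_1+\eta$. By (1) and our supposition,
\begin{align}
|g-g_-|+|g'-g_-'|&\le e^{-H(\lambda_1+\eta)+O(H/L)}&&\text{on }\R,\label{real}\\
|g_-|+|g_-'|&\le e^{H\lambda_1\max(y-1,0)+O(H/L)}&&\text{for }\im s=yH,\ 0\le y\le2.\label{upper}
\end{align}
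Put $A(s)=\Gamma(s)e^{2s^2/LH}$. On $[-LH,LH]$ we have $Ag^2=1$, and so $2Ag'+A'g=0$. Consider
$$E=2Ag_-'+A'g_-$$
on the rectangle $|\re s|\le LH$, $0\le\im s\le2H$. Both $e^{-3s^2/LH}A$ and $e^{-3s^2/LH}A'$ are at most $e^{-(\re s)^2/LH+O(H/L)}$ there.

Up to $O(H/L)$, the subharmonic function $\log|e^{-3s^2/LH}E|$ is at most $-H(\lambda_1+\eta)$ on the bottom side, by \eqref{real}. By \eqref{upper}, it obeys the same bound on the vertical sides and is at most $H\lambda_1$ on the top side. The maximum principle gives, for $\im s=yH$,
$$\log|e^{-3s^2/LH}E(s)|\le H\big(\lambda_1(y-1)-\eta(1-y/2)\big)+O(H/L).$$
On the segment from $e_n$ to $e_n+iH$ we therefore have
$$|(Ag_-^2)'|=|g_-E|\le e^{-\eta H/2+O(H/L)}.$$
For large $L$, the values of $Ag_-^2$ at the two endpoints differ by $o(1)$. But the value at $e_n$ tends to $1$ by \eqref{real}, and the value at $e_n+iH$ is $0$. This is a contradiction.
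\end{proof}

\subsection{Absence of Gaps at Rough Points}

\begin{prop}\label{key}
Let the coefficients lie in a fixed finite set of algebraic numbers. If $\{f_n\}_{n\in J}$ has a gap at a rough point $t_0$, then there is a neighborhood $W$ of $t_0$ such that $c^n=0$ on $nW$ for all large $n\in J$.
\end{prop}

\begin{proof}
We clear denominators. Let $X$ be the family of all pointwise limits of $c^n(\alpha_n+\cdot)$, taken along subsequences of $J$ and lattice points with $\alpha_n/n\to t_0$. Since the values lie in a finite set, a diagonal argument shows:
\begin{equation}\label{transfer}
\text{if $pX=\{0\}$, then $pc^n=0$ on $nW$ for some neighborhood $W$ of $t_0$ and all large $n\in J$.}
\end{equation}
So it suffices to prove that the spectrum $S$ of $X$ is empty. Suppose it is not. By Proposition \ref{forward}, a difference operator annihilates $X$. By Lemma \ref{spec}, $S$ is then a union of finitely many proper torsion cosets $T_i$, none contained in another. Let $U$ be as in \eqref{gap}.

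\smallskip
\emph{Step 1: a point of $S$ nearest to the gap.} The lifts of the $T_i$ to $\R^m$ form a locally finite family of affine subspaces. None contains the direction $\omega$, because the coordinates of $\omega$ are rationally independent. Let $l$ be their largest dimension. Intersections of two distinct lifts have dimension less than $l$. So there is a line parallel to $\omega$ that meets some lift and avoids all these intersections.

This line meets the lifts in a discrete set, and its image in $\T^m$ is dense. Choose a point of the line that lies over $U$, is outside the discrete set, and has a unique nearest point $\theta'$ in it. After changing the signs of $\omega$ and $\xi$ if necessary, we obtain $\lambda_1,\eta>0$ such that
\begin{equation}\label{line}
\theta'+\mu\omega\in U\ \ (\lambda_1\le\mu\le\lambda_1+\eta),\qquad
\theta'+\lambda\omega\notin S\ \ (\lambda\ne0,\ |\lambda-\lambda_1|\le\lambda_1+4\eta).
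\end{equation}
The point $\theta'$ lies on exactly one $T_i$. This coset is contained in a set $\{z^v=\zeta\}$ with $v\in\Z^m\setminus\{0\}$ and $\zeta=e^{iv\cdot\theta'}$. Let $p$ be the $(m+1)$-th power of a Laurent polynomial that vanishes on the other cosets but not at $e^{i\theta'}$. Then $(z^v-\zeta)p$ annihilates $X$, and by \eqref{transfer},
\begin{equation}\label{per}
(z^v-\zeta)p\,c^n=0\quad\text{on }nW.
\end{equation}

\emph{Step 2: factorization and zeros.} We may assume $\xi(x(t_0))=0$. Near $x(t_0)$ we use the coordinates $x=y+u\omega$, where $\xi(y)=0$. Then $\Phi=\Phi_0(y)+\psi(u)$. The measure $\rho\,dx$ is a product of measures in $y$ and $u$ with positive analytic densities; this is where (L) is used when $m\ge2$. For real $\alpha\in nW$ it follows that
$$N_n(\alpha)=(1+O(e^{-\kappa n}))\,N_n^0(\alpha)\,N_n^1(\omega\cdot\alpha),\qquad N_n^1(s)=\int_{-u_0}^{u_0}e^{2su-2n\psi(u)}\rho_1(u)\,du.$$
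Here $N^0_n$ is the corresponding integral in $y$. The phases of both integrals have nondegenerate maxima, since their sum does. Normalizing each factor in the same way as $G$, we get
\begin{equation}\label{factor}
G(\beta)=(1+O(e^{-\kappa n}))\,G_0(\beta)\,\Gamma(\omega\cdot\beta)\qquad(\beta\text{ real},\ |\beta|\le rn).
\end{equation}
By \eqref{saddle}, $G_0$ is holomorphic, has no zeros and is at most $Ce^{C|s|^2/n}$ for $|s|\le2rn$. (For $m=1$, $G_0\equiv1$.) The function $\Gamma$ is entire. By the proof of Lemma \ref{norms}, it satisfies the one-variable versions of (2) and (3) for $|s|\le\kappa n$.

Put $\tau_0=\omega\cdot t_0$. Suppose that $N^1_n(n\tau)$ had no zeros in a fixed disc about $\tau_0$ for infinitely many $n$. The functions $\frac1{2n}\log N_n^1(n\tau)$ would form a normal family there, because their real parts are bounded above. At real points they converge to the local Legendre transform of $\psi$. This transform would then be analytic, and since $\psi''(0)>0$, so would $\psi$ near $0$. This contradicts roughness.

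Hence $N_n^1$ has zeros $s_n=n\tau_0+o(n)$. Put $\epsilon_n=(|\im s_n|/n)^{1/2}$. Among all zeros of $N^1_n$, choose one, $a_n+iH$ with $H>0$, that minimizes
$$|\im s|+\epsilon_n|\re s-\re s_n|.$$
Then $H=o(n)$ and $a_n=n\tau_0+o(n)$. Every zero satisfies $|\im s|\ge H-\epsilon_n|\re s-a_n|$. Also $H\ge\kappa\sqrt n$, as in Lemma \ref{norms}(2). Thus $\Gamma$ satisfies \eqref{zero} whenever the base point $\alpha_n$ satisfies
\begin{equation}\label{base}
\alpha_n/n\to t_0,\qquad\omega\cdot\alpha_n=a_n+O(1).
\end{equation}

\emph{Step 3: the coefficients seen through a Gaussian.} Let $\beta^\perp$ be the component of $\beta$ orthogonal to $v$. The form $q(\beta)=(\omega\cdot\beta)^2+|\beta^\perp|^2$ is positive definite, because $\omega\cdot v\ne0$. Fix $M$ so large that $G_0^{1/2}e^{-Mq/n}$ is a window. For a small fixed $r$ and lattice points with $\alpha_n/n\to t_0$, put
$$\Theta(\theta)=\sum_{|\beta|\le rn}c^n(\alpha_n+\beta)e^{-Mq(\beta)/n}e^{i\beta\cdot\theta}.$$
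Clearly $|\Theta|\le Cn^{m/2}$ on $\T^m$. We claim the following.
\begin{itemize}
\item[(a)] $\Theta$ is negligible on compact subsets of $\T^m\setminus S$.
\item[(b)] There is $\varepsilon>0$, independent of the choice of $\alpha_n$, such that
$$\Theta(\theta+\lambda\omega)-e^{-n\lambda^2/4M}\Theta(\theta)$$
is negligible for $|\lambda|\le\varepsilon$, $|\theta-\theta'|\le\varepsilon$ and $v\cdot\theta=v\cdot\theta'$.
\item[(c)] Let $0<\varepsilon'<\varepsilon$. Along a subsequence one can choose $\alpha_n$ satisfying \eqref{base}, and points $\theta_n$, such that $|\theta_n-\theta'|\le\varepsilon'$, $v\cdot\theta_n=v\cdot\theta'$ and $|\Theta(\theta_n)|\ge\kappa$.
\end{itemize}

For (a), let $\theta\notin S$. Some Laurent polynomial vanishes on $S$ but not at $e^{i\theta}$, and a power of it annihilates $X$. Now use \eqref{transfer} and Lemma \ref{window}.

For (b), Lemma \ref{window} allows us to replace $c^n(\alpha_n+\cdot)$ by $b=R_np\,c^n(\alpha_n+\cdot)$ when evaluating $\Theta$ near $\theta'$. We have $|b|\le e^{Can}$. By \eqref{per}, the product $b(\beta)e^{i\beta\cdot\theta}e^{-M|\beta^\perp|^2/n}$ is constant along each progression $\beta_0+\Z v$ within the ball $|\beta|\le rn$. For $|\lambda|\le\pi/|\omega\cdot v|$, Poisson summation gives
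$$\sum_{\beta\in\beta_0+\Z v}e^{-M(\omega\cdot\beta)^2/n+i\lambda\omega\cdot\beta}=\frac{\sqrt{\pi n/M}}{|\omega\cdot v|}\,e^{-n\lambda^2/4M}+O(e^{-\kappa n}).$$
Completing the progressions beyond the ball costs $O(e^{Can-\kappa r^2n})$. If $a$ is small, all errors are negligible, and summing over the progressions proves (b).

For (c), let $O$ be a very small neighborhood of $\theta'$ on which $p\ne0$. Some $c=\lim c^n(\alpha^0_n+\cdot)$ in $X$ has spectrum in $O$. Hence there is $\chi\in\mathscr C_c^\infty(O)$ with
$$\ell:=\sum_\beta(pc)(\beta)\int\chi(\theta)e^{i\beta\cdot\theta}d\theta\ne0.$$
Since $\omega\cdot v\ne0$, we can achieve \eqref{base} with $\alpha_n=\alpha_n^0+j_nv$ and $j_n=o(n)$. By \eqref{per}, this translation multiplies $(pc^n)(\alpha^0_n+\beta)$ by $\zeta^{-j_n}$ for each fixed $\beta$. Dominated convergence gives
$$\Big|\int\chi(\theta)p(e^{i\theta})\Theta(\theta)\,d\theta\Big|\to|\ell|.$$
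So $|\Theta|\ge\kappa$ at some point of $O$. We write that point as $\theta_n+\lambda\omega$ with $v\cdot\theta_n=v\cdot\theta'$, and apply (b). This proves (c).

\smallskip
\emph{Step 4: the contradiction.} Choose $\varepsilon'$ so small that, with $\theta_n$ in place of $\theta'$, the first family of points in \eqref{line} stays in a compact subset of $U$. We also require that the points of the second family with $|\lambda|\ge\varepsilon$ stay in a compact subset of $\T^m\setminus S$. Take $\alpha_n$ and $\theta_n$ from (c). Let $\mu\in[\lambda_1,\lambda_1+\eta]$.

The sum \eqref{F} is negligible on $U$. We truncate it to $|\beta|\le rn$, insert \eqref{factor}, and apply Corollary \ref{local} with the window $G_0^{1/2}e^{-Mq/n}$. This shows that
$$\sum_{|\beta|\le rn}c^n(\alpha_n+\beta)e^{-Mq(\beta)/n}\,\Gamma(\omega\cdot\beta)^{-1/2}e^{i\beta\cdot\theta}$$
is negligible on compact subsets of $U$.

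Next we replace $\Gamma^{-1/2}$ by the function $g$ of \eqref{g}. Inserting the factor $e^{-(\omega\cdot\beta)^2/LH}$ averages the sum over the points $\theta+\lambda\omega$, with probability density proportional to $e^{-LH\lambda^2/4}$. Inserting the cutoff costs $O(n^{m/2}e^{-LH})$. Since $\kappa\sqrt n\le H=o(n)$, the new sum is $O(e^{-\kappa LH})$ at $\theta_n+\mu\omega$, with $\kappa$ independent of $L$. By Fourier inversion this reads
$$\int_\R\hat g(\mu-\lambda)\,\Theta(\theta_n+\lambda\omega)\,d\lambda=O(e^{-\kappa LH}).$$

We split the integral into three parts. The part with $|\lambda|>\varepsilon$ and $|\lambda-\mu|\le\mu+2\eta$ is negligible, by \eqref{line} and (a). The part with $|\lambda|>\varepsilon$ and $|\lambda-\mu|>\mu+2\eta$ is at most $Cn^{m/2}e^{-H(\mu+2\eta)+3H/L}$, by Lemma \ref{fourier}(1). By (b), the part with $|\lambda|\le\varepsilon$ differs negligibly from
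$$\Theta(\theta_n)\int_\R\hat g(\mu-\lambda)e^{-n\lambda^2/4M}\,d\lambda=2\sqrt{\pi M/n}\;\Theta(\theta_n)\,\hat g_1(\mu),\qquad g_1(s):=g(s)e^{-Ms^2/n}.$$
As $|\Theta(\theta_n)|\ge\kappa$, we conclude that for large $L$ and all large $n$ in our subsequence,
$$|\hat g_1(\mu)|\le e^{-H(\mu+\eta)}\qquad\text{for all }\mu\in[\lambda_1,\lambda_1+\eta].$$
But $g_1$ is the function \eqref{g} attached to $\Gamma(s)e^{2Ms^2/n}$, which satisfies the same hypotheses as $\Gamma$. This contradicts Lemma \ref{fourier}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sure}]
If equidistribution fails, some subsequence has a gap by Lemma \ref{basic}. Its gaps form an open set, so it has one at a rough point, and Proposition \ref{key} applies. The converse follows from Proposition \ref{backward}(1) and Lemma \ref{basic}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{one}]
Each of (i) and (ii) produces a gap, by Proposition \ref{backward}. Conversely, suppose that a subsequence has a gap at $t_0$. If $\Phi$ is not analytic near $x(t_0)$, then $t_0$ is rough, with $\omega=1$, $\xi(x)=x$ and $\Phi_0=0$. Proposition \ref{key} gives (i).

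Otherwise, Proposition \ref{forward} gives $(z^q-1)^jc^n=0$ on $nW$ for fixed $q$ and $j$. On each residue class modulo $q$, $c^n$ is then a polynomial of degree less than $j$ that takes boundedly many values at $\kappa n$ points. It is therefore constant, which gives (ii). The last assertion follows by considering constant signs.
\end{proof}

\section{Examples and Further Remarks}\label{S5}

\begin{example}
Let $\varphi=g(\sum|z_j|^{p_j})$ be a toric weight satisfying (L), with $g$ nowhere analytic and the $1/p_j$ rationally independent. Every point of $\Sr$ is rough: take $\omega=(1/p_1,\dots,1/p_m)$, $\xi=\log\sum e^{p_jx_j}$, $\Phi_0=0$ and $\psi(u)=g(e^u)$. If $g$ is smooth on $[0,\infty)$ and all $p_j>k$, this weight is of class $\mathscr C^k$ on $\C^m$.
\end{example}

\begin{prop}
Let $\varphi$ be a toric weight satisfying {\rm(L)} and let $\varepsilon>0$. Then there is a rough weight $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|_{\mathscr C^2(\C^m)}\le\varepsilon$.
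\end{prop}

\begin{proof}
Fix $\omega$ with rationally independent coordinates. Let $D_1,D_2,\dots$ enumerate the open balls of $\R^m$ with rational center and radius. We modify $\Phi$ in steps, each of which creates at most one open ball, called a core. If $D_j$ meets an earlier core, we do nothing at step $j$.

Otherwise we use a cutoff supported in $D_j$ to replace $\Phi$, on a tiny ball, by its second order Taylor polynomial. This ball is the new core. The change tends to zero in $\mathscr C^2$ with the radius. After a further small change, the Hessian $B$ of the polynomial satisfies $\omega\cdot B\omega\ne0$. Put $\xi(x)=x\cdot B\omega/\omega\cdot B\omega$. The polynomial is the sum of a function that is constant along $\omega$ and a polynomial in $\xi$. We add a small smooth nowhere analytic function of $\xi$, again cut off inside $D_j$.

We arrange that step $j$ changes $\varphi$ by at most $2^{-j}\varepsilon$ in $\mathscr C^2(\C^m)$. No core is modified later, and the union of the cores is dense. For the limiting weight, every $t\in\Sr$ with $x(t)$ in a core is rough. These $t$ are dense, since $t\mapsto x(t)$ is an open map on $\Sr$.
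\end{proof}

\begin{example}\label{mass}
Let $\varphi$ be rough and $c^n\equiv1$ on $n\Sigma$. By Theorem \ref{sure} the zeros equidistribute. On the other hand, let $d_n=\#(n\Sigma\cap\Z^m)$ and let $\mathbf e_j$ be the $j$-th unit vector. Then
$$\frac1{d_n}\int\cos(\arg z_j)\,|f_n|^2e^{-2n\varphi}d\nu=\frac1{d_n}\sum_{\alpha,\,\alpha+\mathbf e_j\in n\Sigma}\frac{N_n(\alpha+\mathbf e_j/2)}{\sqrt{N_n(\alpha)N_n(\alpha+\mathbf e_j)}}.$$
The terms lie in $[0,1]$, and they tend to $1$ locally uniformly for $\alpha/n\in\Sr$. So the right side tends to $1$, and the masses concentrate on the positive real orthant. Hence Theorem \ref{sure} cannot be derived from mass equidistribution.
\end{example}

\begin{example}
Let $m\ge2$. Put $c^n(\alpha)=1$ if $\alpha\in n\Sigma$ is a primitive lattice vector, and $c^n(\alpha)=0$ otherwise. Then the zeros equidistribute for every toric weight, including the Weyl and elliptic ones.

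Indeed, otherwise Theorem \ref{main} gives a fixed Laurent polynomial $Q$ that annihilates $c^n$ on $nB$ for infinitely many $n$. After multiplying by a monomial, we may assume that its constant term is nonzero. For its other exponents $\gamma$, choose distinct primes $p_\gamma$ not dividing $\gamma$. By the Chinese remainder theorem and M\"obius inversion, for large $n$ the ball $nB$ contains a primitive $\alpha$ with $\alpha\equiv\gamma$ modulo $p_\gamma$ for all these $\gamma$. Then $(Qc^n)(\alpha)$ is the constant term of $Q$, a contradiction.
\end{example}

\begin{rem}
The condition $h_n=o(n)$ in Theorem \ref{main}(1) cannot be relaxed to $h_n\le\varepsilon n$. Take a sequence with bounded integer coefficients and equidistributed zeros, and add $\lfloor e^{\varepsilon n/2}\rfloor$ to $c^n(0)$. This has no effect on condition \eqref{qp}. It raises the limiting potential near the origin and leaves it unchanged near infinity, so equidistribution is lost.
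\end{rem}

\begin{rem}
Unlike the almost sure theorem of \cite{Bay}, a criterion for individual sequences must refer to a particular orthonormal basis, since a unitary change of basis turns any nonzero $f_n$ into a multiple of $z_1^n$. We have treated only toric weights and their monomial bases. For $m\ge2$, roughness is a sufficient condition in Theorem \ref{sure}. We have not characterized the weights for which all choices of signs give equidistribution, and we do not know whether a generic smooth toric weight has this property.
\end{rem}

\end{document}
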